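# A sharp asymptotic lower bound for bandwidth selection in local linear conditional survival function estimation with multiple covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** This article determines how far bandwidth selection can improve the double smoothed local linear survival function estimator of Bagkavos, Guillen and Nielsen with $d$ covariates. The loss is the squared error at an interior covariate value, integrated over a compact time interval away from the origin. The assumptions are independent censoring, three derivatives, a smooth covariate kernel, bias terms that cannot cancel each other, and bandwidths in a polynomial range. The first contribution is a lower bound for every selector, including those that know the true curve: the smallest attainable loss, multiplied by $n^{4/(d+4)}$, converges in distribution to a strictly positive limit. The second is a data-driven selector which attains this limit. The third is the size of the limit when first $n\to\infty$ and then $d\to\infty$, with the lifetime and censoring laws at the point fixed and under a compactness condition on the bias functions. The best asymptotic MISE, divided by that of the ideal bandwidths which plug-in rules estimate, is then equivalent to $C_d/(d\log d)^2$. The constant $C_d$ is explicit and is bounded away from zero and infinity.

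**Keywords** Bandwidth selection · Censoring · Local linear estimation · Lower bound · Small ball probability

**MSC Classification** 62G05, 62N02, 62G20, 60G15

## 1 Introduction.

Bagkavos et al. (2024) estimate a conditional survival function from right censored data by a local linear fit, with one bandwidth for each of $d$ covariates and a further bandwidth for time. Their error criterion is integrated over time at a fixed covariate value. They call the minimizer of the asymptotic mean integrated squared error (AMISE) the ideal bandwidth, and they judge a plug-in rule by how closely it approaches this ideal. The present article asks what the best possible rule achieves. The relevant quantity is the infimum of the realized integrated squared error (ISE) over all $d+1$ bandwidths, since no selector can do better.

Two related settings have been studied extensively. When the error of a standard kernel estimator is integrated over the covariates, the ratio of ISE to MISE tends to one uniformly in the bandwidth (Marron and Härdle 1986). The ideal bandwidth is then unbeatable to first order, and lower bounds such as those of Hall and Marron (1987) concern smaller terms. When a single number is estimated at a point, the error converges to a Gaussian process indexed by the bandwidth; see Krieger and Pickands (1981) and, for censored data, Müller and Wang (1990). Armstrong and Kolesár (2018) give approximations over wide bandwidth ranges. Closest to the present work is Hall (1993), who showed that a well tuned local plug-in bandwidth can be asymptotically random.

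The criterion of Bagkavos et al. (2024) belongs to neither setting. The loss remains random in the limit, so a selector may gain by exploiting the noise. But the noise is an entire curve, and only $d+1$ parameters are available to act on it. To the best of my knowledge, neither a lower bound over all selectors nor the size of the possible gain was previously known for this problem.

The results below hold under the smoothness, censoring and non-cancellation assumptions A1–A4 of Section 6.1, for bandwidths in the range (2). Theorem 1 shows that no selector improves the rate $n^{-4/(d+4)}$ and identifies the best limit law. Theorem 2 attains this law from the data. The main result, Theorem 3, evaluates it as $d\to\infty$ under the additional assumption A5. The asymptotic MISE of the ideal bandwidths can be divided by a factor of order $(d\log d)^2$ and by no more, and the upper and lower bounds agree in their constants.

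Section 2 contains the notation and the lower bound, and Section 3 the optimal selector and its gain. Examples are given in Section 4 and conclusions in Section 5. Assumptions, lemmas and proofs are collected in Section 6.

## 2 A lower bound for all bandwidth selectors.

### 2.1 Notation and the estimator.

Let $T>0$ be a lifetime, $U$ a censoring time with c.d.f. $G$, and $X\in\mathbb R^d$ a covariate with density $f_X$. One observes $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(T,U)$ and $\delta=1\{T\le U\}$. Fix a point $x$ and an interval $I=[y_0,y_1]$ with $0<y_0<y_1$. Write
$$F_T(y|z)=\Pr(T\le y\mid X=z),\qquad F=F_T(\cdot|x),\qquad f=F',$$
and let $\|\cdot\|$ be the norm of $L^2(I)$. Estimating $F$ and estimating the survival function $1-F$ give the same loss.

Let $k$ and $w$ be the covariate and time kernels, $W$ the c.d.f. of $w$, $R(k)=\int k^2$ and $\mu_2(k)=\int u^2k(u)\,du$. For $H=\operatorname{diag}(h_1,\dots,h_d)$ put
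$$K_h(z)=\prod_{j=1}^d h_j^{-1}k(z_j/h_j),\qquad q_i=\binom{1}{H^{-1}(X_i-x)},\qquad \mathbf S_h=\frac1n\sum_{i=1}^nK_h(X_i-x)q_iq_i^\top .$$
The estimator is
$$\hat F_{h,b}(y)=\sum_{i=1}^n\omega_i(h)\frac{\delta_iW\{(y-Y_i)/b\}}{1-\hat G(Y_i)},\qquad \omega_i(h)=\frac1nK_h(X_i-x)\,e_1^\top\mathbf S_h^{-1}q_i, \tag{1}$$
where $\hat G$ is the Kaplan–Meier estimator of $G$. This is estimator (7) of Bagkavos et al. (2024), with the argument of $W$ oriented so that it estimates $F$. The value $b=0$ means no smoothing in time, and (1) is set to zero if it is undefined.

Put $\operatorname{ISE}(h,b)=\|\hat F_{h,b}-F\|^2$. Fix any $0<\beta<1/(d+4)$ and let
$$\mathcal H_n=\Big\{(h,b):\ \max_jh_j\le n^{-\beta},\quad 0\le b\le n^{-\beta},\quad nh_1\cdots h_d\ge n^{\beta}\Big\}. \tag{2}$$
A *selector* is any random element of $\mathcal H_n$. It may depend on the data and on the true distribution.

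### 2.2 The limiting loss and the lower bound.

The bias functions are
$$B_0=\tfrac12\mu_2(w)F'',\qquad B_j=\tfrac12\mu_2(k)\frac{\partial^2F_T(\cdot|x)}{\partial x_j^2},\quad j=1,\dots,d.$$
The noise is described by
$$p=\frac{f}{1-G},\qquad P(y)=\int_0^y\frac{dF}{1-G},\qquad \Gamma(y,y')=P(y\wedge y')-F(y)F(y').$$
The integral operator on $L^2(I)$ with kernel $\Gamma$ is also denoted by $\Gamma$. Let
$$k_t(u)=R(k)^{-1/2}e^{-t/2}k(e^{-t}u),\qquad r(s)=\prod_{j=1}^d\int k_{s_j}k_0 .$$
Let $Z(s)$, $s\in\mathbb R^d$, be the centered $L^2(I)$-valued Gaussian field with covariance $r(s-s')\Gamma(y,y')$. It is stationary and has smooth paths in $s$.

Parametrize the bandwidths by $s\in\mathbb R^d$ and $v\ge0$ through
$$h_j=a_ne^{s_j},\qquad b^2=a_n^2v,\qquad a_n=\Big\{\frac{R(k)^d}{nf_X(x)}\Big\}^{1/(d+4)} .$$
With $\theta(s)=s_1+\dots+s_d$, define
$$m(s,v)=vB_0+\sum_{j=1}^de^{2s_j}B_j,\qquad \mathcal E(s,v)=m(s,v)+e^{-\theta(s)/2}Z(s),\qquad L=\|\mathcal E\|^2 .$$

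Lemma 5 below shows that $a_n^2\mathcal E$ approximates the error of (1). Accordingly, the AMISE is $a_n^4$ times
$$EL(s,v)=\|m(s,v)\|^2+e^{-\theta(s)}\operatorname{tr}\Gamma. \tag{3}$$
Expansion (10) of Bagkavos et al. (2024) also contains derivatives of $f_X$. These cancel for the local linear fit (1), as in Ruppert and Wand (1994), and that expansion is not used here.

The two quantities to be compared are
$$A_d=\inf_{s,v}EL(s,v),\qquad \xi_d=\inf_{s,v}L(s,v).$$
Under A4, the function (3) is coercive and strictly convex in $(e^{2s_1},\dots,e^{2s_d},v)$. Its minimizer $(s^\circ,v^\circ)$ defines the *ideal* bandwidths. A selector is called *consistent* if its coordinates $(\hat s,\hat v)$ tend to $(s^\circ,v^\circ)$ in probability. This is what a plug-in rule is designed to achieve. Throughout, the *asymptotic MISE* of a selector is the mean of the limit law of $a_n^{-4}\operatorname{ISE}$.

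**Theorem 1** *Let $d\ge1$ be fixed and assume A1–A4.*

*(a) As $n\to\infty$, $a_n^{-4}\inf_{\mathcal H_n}\operatorname{ISE}$ converges in distribution to $\xi_d$, and $\xi_d>0$ almost surely. Consequently every selector satisfies*
$$\liminf_{n\to\infty}a_n^{-4}E\operatorname{ISE}(\hat h,\hat b)\ge E\xi_d>0 .$$

*(b) For a consistent selector, $a_n^{-4}\operatorname{ISE}$ converges in distribution to $L(s^\circ,v^\circ)$, jointly with the convergence in (a). Moreover $\xi_d<L(s^\circ,v^\circ)$ almost surely, so that $E\xi_d<A_d$.*

## 3 Optimal bandwidth selection.

The bound of Theorem 1 can be attained without estimating any functional. Let $g=n^{-1/(d+4)}(\log n)\mathbf 1$, where $\mathbf 1=(1,\dots,1)^\top$, and form the pilot
$$\tilde F=(4\hat F_{g,0}-\hat F_{2g,0})/3 .$$
Let $(\tilde h,\tilde b)$ minimize $\|\hat F_{h,b}-\tilde F\|$ over $\mathcal H_n$, to within $1/n$. The extrapolation is that of Schucany and Sommers (1977). Minimizing the distance to a more accurate estimate is the double kernel idea of Devroye (1989).

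**Theorem 2** *For fixed $d$ and under A1–A4,*
$$\operatorname{ISE}(\tilde h,\tilde b)\Big/\inf_{\mathcal H_n}\operatorname{ISE}\to1\quad\text{in probability.}$$
*Thus $(\tilde h,\tilde b)$ has asymptotic MISE $E\xi_d$. With probability tending to one, its ISE is smaller than that of any given consistent selector.*

**Remark 1** These results concern the estimator (1) and are not minimax statements. The pilot uses the third derivative and has an error of smaller order, but it lies outside the family (1). Theorem 1 shows that no selector can pass this faster rate on to (1).

It remains to evaluate $E\xi_d/A_d$. Let $\mathbb H$ be the Sobolev space of functions on $I$ with one square integrable derivative, and set
$$\langle u_1,u_2\rangle_0=\frac{u_1(y_0)u_2(y_0)}{P(y_0)}+\int_I\frac{u_1'u_2'}{p},\qquad \|u\|_\Gamma^2=\langle u,u\rangle_0+\frac{\langle u,F\rangle_0^2}{1-\langle F,F\rangle_0}. \tag{4}$$
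By Lemma 1, $\|\cdot\|_\Gamma$ is the Cameron–Martin norm of $\Gamma$. Define
$$\kappa=\int_I\sqrt{p(y)}\,dy,\qquad D_d=\min_{\theta(s)=0,\ v\ge0}\|m(s,v)\|^2,\qquad D_d^\Gamma=\min_{\theta(s)=0,\ v\ge0}\|m(s,v)\|_\Gamma^2 .$$

**Theorem 3** *Consider a sequence of models, one for each $d$, satisfying A1–A5. Then $C_d=\kappa^2D_d^\Gamma/D_d$ is bounded away from zero and infinity, and as $d\to\infty$,*
$$\frac{(d\log d)^2}{C_d}\,\frac{\xi_d}{A_d}\to1\quad\text{in }L^1 .$$
*In particular,*
$$\frac{E\xi_d}{A_d}\sim\Big(\int_I\sqrt{\frac{f}{1-G}}\Big)^2\,\frac{D_d^\Gamma}{D_d}\,\frac1{(d\log d)^2}. \tag{5}$$

The constant in (5) does not depend on the kernels or on the design density.

**Remark 2** The following count explains (5). Small relative changes in the $d$ bandwidths hardly alter the bias, yet they produce about $\exp(\frac12d\log d)$ nearly independent copies of the noise. A given copy equals $-\mu m$ up to an error $\varrho$ with log-probability about
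$$-\mu^2\|m\|_\Gamma^2/2-\kappa^2/(8\varrho^2),$$
and the resulting loss is $\varrho^2/\mu^2$. This loss is smallest when the budget $\frac12d\log d$ is split equally between the two terms. The count is in the spirit of the random energy model (Derrida 1981). The main work in the proof is to show that neither continuous tuning nor distant bandwidths give a further gain.

## 4 Examples.

Let $F_T(y|z)=\Phi(y,\psi(z))$ with $\Phi$ and $\psi$ smooth and $\psi(x)=0$. Suppose that A1–A3 hold and that $\Phi$, $G$, $I$ and the kernels do not depend on $d$. Write $\Phi_u,\Phi_{uu},\Phi_{yy}$ for the derivatives of $\Phi(y,u)$ at $u=0$. Up to positive factors,
$$B_0=\Phi_{yy},\qquad B_j=\{\partial_j\psi(x)\}^2\Phi_{uu}+\partial_j^2\psi(x)\,\Phi_u .$$

*Linear index.* Let $\psi$ be affine with all slopes nonzero, and let $\Phi_{uu}$ and $\Phi_{yy}$ be linearly independent on $I$. Then A4 and A5 hold, with $\mathcal K$ the segment joining these two functions. By the arithmetic-geometric mean inequality,
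$$C_d=\kappa^2\,\frac{\min_{v\ge0}\|\Phi_{uu}+v\Phi_{yy}\|_\Gamma^2}{\min_{v\ge0}\|\Phi_{uu}+v\Phi_{yy}\|^2},$$
which is free of $d$ and of the slopes. Under independent censoring, this covers the Weibull lifetimes simulated by Bagkavos et al. (2024), with any number of covariates. There $\Phi(y,u)=1-e^{-(a+u)y^2}$ with $a>0$, so that
$$\Phi_{uu}=-y^4e^{-ay^2},\qquad \Phi_{yy}=2a(1-2ay^2)e^{-ay^2}.$$

*Nonlinear index.* Suppose that $\partial_j\psi(x)\ne0$ and $|\partial_j^2\psi(x)|\le C\{\partial_j\psi(x)\}^2$ for all $j$ and $d$, and that $\Phi_{yy},\Phi_{uu},\Phi_u$ are linearly independent. Then A4 and A5 hold, with $\mathcal K$ the convex hull of $\Phi_{yy}$ and $\Phi_{uu}\pm C\Phi_u$. An example is the Cox model $\Phi(y,u)=1-\exp(-ye^u)$, for which the three functions are $-e^{-y}$, $y(1-y)e^{-y}$ and $ye^{-y}$.

## 5 Conclusions and future work.

Under A1–A4, bandwidth selection within (2) cannot improve the rate of the estimator (1). Faster convergence to the ideal bandwidths does not change its asymptotic MISE either. The constant can nevertheless be improved, and under A5 the largest possible improvement is asymptotically the factor $(d\log d)^2/C_d$.

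The limit in $n$ is taken before the limit in $d$, so (5) is not a numerical prediction for a given sample size. Finding the sample sizes at which the gain appears is a natural next step. Boundary points, full bandwidth matrices and models that violate A4 are not covered and would require a separate analysis.

## 6 Technical details.

### 6.1 Assumptions.

**A1.** The kernel $k$ is a symmetric probability density in the Schwartz class, for example the Gaussian. The kernel $w$ is a symmetric probability density on $[-1,1]$, for example the Epanechnikov.

**A2.** $U$ is independent of $(T,X)$, both $T$ and $U$ have continuous distributions, and $G(y_1)<1$.

**A3.** The density $f_X$ is bounded, Lipschitz near $x$ and positive at $x$. The function $F_T$ is three times continuously differentiable near $I\times\{x\}$, and $f>0$ on $I$. The map $z\mapsto F_T(y|z)$ is Lipschitz near $x$, uniformly in $y\le y_1$.

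**A4.** No nontrivial linear combination of $B_0,\dots,B_d$ with nonnegative coefficients vanishes identically on $I$.

**A5.** $I$, $k$, $w$, $F$ and $G$ do not depend on $d$. There is a compact convex set $\mathcal K\subset\mathbb H$ with $0\notin\mathcal K$, also independent of $d$, which contains a positive multiple of each of $B_0,\dots,B_d$.

By A1, $t\mapsto k_t$ is a smooth curve on the unit sphere of $L^2(\mathbb R)$ with constant speed $\sigma_k>0$. Hence
$$2\{1-r(s)\}\le\sigma_k^2|s|^2,\qquad 0\le r(s)\le e^{-\sigma_k^2|s|^2/4}, \tag{6}$$
where the last inequality holds when $\max_j|s_j|$ is below a constant depending only on $k$.

Below, $c$ and $C$ are positive constants whose values may change. They do not depend on $d$, except in Lemma 5 and Sections 6.3 and 6.4, where $d$ is fixed.

### 6.2 Auxiliary lemmas.

Assumptions A1–A3 are in force throughout.

**Lemma 1** *The operator $\Gamma$ is injective and its Cameron–Martin space is $(\mathbb H,\|\cdot\|_\Gamma)$. Its eigenvalues, in decreasing order, satisfy $\lambda_j\sim\kappa^2/(\pi j)^2$. Furthermore,*
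$$\log\Pr(\|Z(0)\|\le\varrho)\sim-\frac{\kappa^2}{8\varrho^2}\qquad\text{as }\varrho\to0. \tag{7}$$

*Proof* The kernel $P(y\wedge y')$ is reproducing for $\langle\cdot,\cdot\rangle_0$. Since $P\ge F$ and $p\ge f$, we have $\langle F,F\rangle_0\le F(y_1)<1$. Inverting the rank one perturbation gives (4). As $\mathbb H$ is dense in $L^2(I)$, $\Gamma$ is injective.

Up to an operator of rank two, $\Gamma$ has kernel $\int_{y_0}^{y\wedge y'}p$. This is the Green function of $-(u'/p)'$ with $u(y_0)=u'(y_1)=0$. The classical Sturm–Liouville asymptotics give the eigenvalue formula for smooth $p$. It extends to continuous positive $p$ because the eigenvalues are monotone in $p$.

Since $\int_0^\infty\log(1+a^2/u^2)\,du=\pi a$, it follows that
$$\log Ee^{-t\|Z(0)\|^2}=-\tfrac12\sum_j\log(1+2t\lambda_j)\sim-\kappa\sqrt{t/2}\qquad(t\to\infty).$$
De Bruijn's Tauberian theorem (see Li and Shao 2001) states that, for $V\ge0$, the relation $\log Ee^{-tV}\sim-2\sqrt{at}$ as $t\to\infty$ is equivalent to $\log\Pr(V\le u)\sim-a/u$ as $u\to0$. This gives (7). ∎

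The next lemma is a form of Chevet's inequality. The two Gaussian inequalities in its proof are in Ledoux and Talagrand (1991, Chapter 3).

**Lemma 2** *Let $Z'$ be a continuous centered Gaussian field with values in a Hilbert space and covariance $r(s-s')\Gamma'$. Let $\lambda$ be the largest eigenvalue of $\Gamma'$. For every $s_0$ and $\rho,t>0$, with probability at least $1-e^{-t^2}$,*
$$\sup_{|s-s_0|\le\rho}\|Z'(s)-Z'(s_0)\|\le\sqrt2\,\sigma_k\rho\big\{\sqrt{\operatorname{tr}\Gamma'}+\sqrt\lambda(\sqrt d+t)\big\}.$$

*Proof* The left side is the supremum of $\langle Z'(s)-Z'(s_0),u\rangle$ over $|s-s_0|\le\rho$ and $\|u\|\le1$. By (6), the increment of this process between $(s,u)$ and $(s',u')$ has variance at most
$$2\sigma_k^2\big\{\lambda|s-s'|^2+\rho^2\|\Gamma'^{1/2}(u-u')\|^2\big\}.$$
The Sudakov–Fernique inequality therefore bounds the expected supremum by $\sqrt2\sigma_k\rho(\sqrt{\lambda d}+\sqrt{\operatorname{tr}\Gamma'})$. Each variable of the process has variance at most $\sigma_k^2\rho^2\lambda$, and Gaussian concentration completes the proof. ∎

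In the next two lemmas, $\mathcal K\subset\mathbb H$ is compact and convex, $0\notin\mathcal K$, and $\mathcal C=\{au:a\ge0,\ u\in\mathcal K\}$. Lemma 3 is the key step. It bounds the probability that the noise cancels some bias in $\mathcal C$ somewhere in a ball whose radius does not shrink with $d$.

**Lemma 3** *Let $0<\eta<1/2$. There are $\rho,\tau_0\in(0,1]$, depending only on $\eta,k,\Gamma,\mathcal K$, such that for all $d$, all $s_0\in\mathbb R^d$ and all $0<\tau\le\tau_0/d$,*
$$\Pr\Big\{\|m+Z(s)\|\le\tau\max(\|m\|_\Gamma,1)\text{ for some }m\in\mathcal C,\ |s-s_0|\le\rho\Big\}\le\exp\Big\{-\frac{(1-\eta)\kappa}{2\tau}\Big\}.$$

*Proof* Let $\Pi_J$ be the projection on the first $J$ eigenfunctions of $\Gamma$, and $\Pi_J^\perp$ the complementary projection. By compactness,
$$\epsilon_J=\sup_{u\in\mathcal K}\|\Pi_J^\perp u\|_\Gamma/\|u\|_\Gamma\to0 .$$
Let $0<\alpha<1/4$, to be chosen at the end. Fix $J_0$ with $\epsilon_{J_0}\le\alpha$ and put $J=\lceil\alpha/\tau\rceil$. By Lemma 1, if $\tau_0$ is small enough then
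$$J\ge J_0,\qquad \lambda_J^{1/2}\epsilon_J\le\alpha\tau,\qquad \tau\lambda_{J_0}^{-1/2}\le\alpha .$$

*Elimination of $m$.* Suppose that $\|m+Z(s)\|\le\tau M$, where $M=\max(\|m\|_\Gamma,1)$. Since $\|\Pi_J^\perp m\|\le\lambda_J^{1/2}\epsilon_JM$, we have
$$\|\Pi_J^\perp Z(s)\|\le(1+\alpha)\tau M .$$
On the first $J_0$ coordinates,
$$\|\Pi_{J_0}Z(s)\|_\Gamma\ge(1-\alpha)\|m\|_\Gamma-\lambda_{J_0}^{-1/2}\tau M\ge(1-2\alpha)M-1 .$$
With $\gamma=(1+\alpha)/(1-2\alpha)$, these two inequalities give
$$\|\Pi_J^\perp Z(s)\|\le\gamma\tau\{\|\Pi_{J_0}Z(s)\|_\Gamma+1\}. \tag{8}$$

*Reduction to the center.* Apply Lemma 2 twice with $t^2=\kappa/\tau$, noting that $\sqrt d+t\le C\tau^{-1/2}$. The covariance of $\Pi_J^\perp Z$ has trace at most $C_\alpha\tau$ and largest eigenvalue at most $C_\alpha\tau^2$. Its oscillation over the ball is therefore at most $C_\alpha\rho\tau^{1/2}$. In the norm $\|\cdot\|_\Gamma$, the field $\Pi_{J_0}Z$ has identity covariance on $\mathbb R^{J_0}$, so its oscillation is at most $C_\alpha\rho\tau^{-1/2}$. Both bounds hold outside an event of probability $2e^{-\kappa/\tau}$.

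Put $V_1=\|\Pi_{J_0}Z(s_0)\|_\Gamma$ and $V_2=\|\Pi_J^\perp Z(s_0)\|$, and take $\rho$ and $\tau_0$ small in terms of $\alpha$. Outside the exceptional event, (8) implies $V_2\le\gamma\tau V_1+\alpha\tau^{1/2}$. Hence $V_2^2\le(1+\alpha)(\gamma^2\tau^2V_1^2+\alpha\tau)$, and so
$$V_1^2-\frac{V_2^2}{(1+\alpha)\gamma^2\tau^2}+\frac\alpha\tau\ge0. \tag{9}$$

*Probability of (9).* The variables $V_1$ and $V_2$ are independent, and $V_1^2$ is chi-squared with $J_0$ degrees of freedom. Apply the exponential Markov inequality with parameter $(1-\alpha)/2$. Writing $g_\alpha=(1-\alpha)/\{(1+\alpha)\gamma^2\}$, the probability of (9) is at most
$$Q_\tau=e^{\alpha/(2\tau)}\alpha^{-J_0/2}\prod_{j>J}(1+g_\alpha\lambda_j/\tau^2)^{-1/2}.$$
By Lemma 1 and a Riemann sum,
$$\lim_{\tau\to0}2\tau\log Q_\tau=\alpha-\int_\alpha^\infty\log\Big(1+\frac{g_\alpha\kappa^2}{\pi^2u^2}\Big)du .$$
The right side tends to $-\kappa$ as $\alpha\to0$. Choose $\alpha$ so that it is below $-(1-\eta/2)\kappa$. For sufficiently small $\tau_0$, the sum $Q_\tau+2e^{-\kappa/\tau}$ then satisfies the stated bound. ∎

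Define
$$M(s,v)=\max\{\|m(s,v)\|_\Gamma,\ e^{-\theta(s)/2}\}.$$
If all $B_j$ lie in $\mathcal C$, the inequality $\|\mathcal E(s,v)\|\le\tau M(s,v)$ is the inequality of Lemma 3 with $m=e^{\theta(s)/2}m(s,v)$.

**Lemma 4** *Suppose that $B_0\in\mathcal C\setminus\{0\}$ and $dB_j\in\mathcal K$ for $j=1,\dots,d$. Put $M_*=(D_d^\Gamma)^{d/(2d+8)}$, and let $\eta,\tau_0$ be as in Lemma 3. For $0<u\le\tau_0M_*/d$,*
$$\Pr(\xi_d<u^2)\le\sum_{i\ge1}\exp\Big\{\frac12d\log d+Cdi-\frac{(1-\eta)\kappa}{2u}\max(M_*,ce^i)\Big\}, \tag{10}$$
*where $c$ and $C$ depend only on $\eta,k,\Gamma,\mathcal K$.*

*Proof* By homogeneity, $\|m(s,v)\|_\Gamma^2\ge D_d^\Gamma e^{4\theta(s)/d}$. The geometric mean of the two entries of $M$, with weights $d/(d+4)$ and $4/(d+4)$, is therefore at least $M_*$. Thus $M\ge M_*$.

Next let
$$\Psi(s)=\max\Big\{d^{-1}\sum_je^{2s_j},\ e^{-\theta(s)/2}\Big\}.$$
The arithmetic-geometric mean inequality gives $\Psi\ge1$. Since $\mathcal K$ is convex and bounded away from zero, $M\ge c\Psi$. On the shell $\mathcal R_i=\{e^{i-1}\le\Psi<e^i\}$ we thus have $M\ge M_i:=\max(M_*,ce^i)$.

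Take a maximal $\rho$-separated subset of $\mathcal R_i$. The cubes of side $\rho/\sqrt d$ centered at its points have disjoint interiors. They lie in the set where $\sum_je^{2s_j}\le de^{i+1}$ and $\theta(s)\ge-2i-d$. The volume of this set is at most
$$\int_{\mathbb R^d}\exp\Big\{d-e^{-i-1}\sum_je^{2s_j}+\theta(s)+2i+d\Big\}ds=e^{2d+2i}\Big(\tfrac12\sqrt{\pi e^{i+1}}\Big)^d\le e^{Cdi}.$$
So $\mathcal R_i$ is covered by at most $\exp(\frac12d\log d+Cdi)$ balls of radius $\rho$.

If $L(s,v)<u^2$ with $s\in\mathcal R_i$, then $\|\mathcal E(s,v)\|\le(u/M_i)M(s,v)$. Apply Lemma 3 to each ball with $\tau=u/M_i\le\tau_0/d$, and sum over balls and shells. ∎

The last lemma connects the estimator to the Gaussian field. It uses Yurinskii's coupling in the following form (Pollard 2002, Chapter 10). Let $V$ be a sum of independent centered vectors $V_i\in\mathbb R^N$, let $t>0$, and put $\Delta=Nt^{-3}\sum_iE|V_i|^3$. Then $V$ can be coupled with a centered Gaussian vector $V'$ of the same covariance so that
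$$\Pr(|V-V'|>3t)\le C\Delta(1+|\log\Delta|/N).$$

**Lemma 5** *Fix $d$ and assume A1–A4. For each $n$, the data and a copy of $Z$ can be defined on one probability space so that, for some $c>0$,*
$$\sup_{\mathcal H_n}\frac{\|a_n^{-2}(\hat F_{h,b}-F)-\mathcal E(s,v)\|}{M(s,v)}=O_p(n^{-c}).$$

*Proof* Put $\bar h=\max_jh_j$ and
$$\nu_h=\{R(k)^d/(nf_X(x)|H|)\}^{1/2}=a_n^2e^{-\theta(s)/2}.$$
By A4, $\bar h^2+b^2+\nu_h\le Ca_n^2M(s,v)$. It therefore suffices to approximate $\hat F_{h,b}-F$ with a uniform error $O_p(n^{-c})(\bar h^2+b^2+\nu_h)$.

On $\mathcal H_n$ we have $\nu_h\le Cn^{-\beta/2}$ and $n^{-1}\le h_j\le1$. The range $\mathcal S_n$ of $s$ is convex and is covered by $O(\log^dn)$ unit cubes. All bounds below are uniform on $\mathcal H_n$.

*Step 1: an auxiliary norm.* Let $I^+$ be a slightly larger interval on which A2 and A3 still hold. For a function $u$ with coefficients $u_l$ in the cosine basis of $L^2(I^+)$, put $\|u\|_*^2=\sum_{l\ge0}(1+l)^{1/2}u_l^2$. This norm is at most a constant times the sum of the supremum norm and the total variation.

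Deleting the coefficients with $l\ge J$ changes $u$ by at most $J^{-1/4}\|u\|_*$ in $L^2(I^+)$. Let $w_b=b^{-1}w(\cdot/b)$ with $b$ small. On $I$, convolution with $w_b$ multiplies the $l$th cosine by $1+O\{\min(1,b^2l^2)\}$. Hence
$$\|w_b*u-u\|\le Cb^{1/4}\|u\|_*. \tag{11}$$

*Step 2: a maximal inequality.* Let $\varphi$ be a Schwartz function on $\mathbb R^d$. Let $u_i$ be a fixed Hilbert space valued function of the $i$th observation, with norm at most $C|X_i-x|^l$, where $l\in\{0,2\}$. Let $\mathbb G(s)$ be the centered version of
$$(n|H|)^{-1}\sum_i\varphi\{H^{-1}(X_i-x)\}u_i .$$
Differentiation in $s_j$ replaces $\varphi$ by another Schwartz function. So $\mathbb G$ and each of its derivatives have second moment $O(\bar h^{2l}\nu_h^2)$. On a unit cube, $\bar h$ and $\nu_h$ vary by bounded factors. Sobolev's embedding on each cube and summation over the cubes give
$$\sup_{\mathcal S_n}\frac{\|\mathbb G\|+\|\nabla\mathbb G\|}{\bar h^l\nu_h}=O_p(\log^{d/2}n), \tag{12}$$
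in the norm of the Hilbert space concerned.

*Step 3: linearization.* We have $E\mathbf S_h=f_X(x)\operatorname{diag}\{1,\mu_2(k),\dots,\mu_2(k)\}+O(\bar h)$. By (12), all $\mathbf S_h$ are invertible with probability tending to one, and
$$e_1^\top\mathbf S_h^{-1}=f_X(x)^{-1}e_1^\top+O_p(n^{-c}).$$

On $I^+$, define
$$\zeta_i(y)=\frac{\delta_i1\{Y_i\le y\}}{1-G(Y_i)},\qquad \varepsilon_i=\zeta_i-F_T(\cdot|X_i),\qquad F_h^G=\sum_i\omega_i(h)\zeta_i .$$
By A2, $E(\varepsilon_i|X_i)=0$ and $\|\varepsilon_i\|_*\le C$. Let
$$\chi_i=F_T(\cdot|X_i)-F-\nabla_xF_T(\cdot|x)^\top(X_i-x).$$
Local linear weights reproduce affine functions, so
$$F_h^G-F=e_1^\top\mathbf S_h^{-1}\frac1n\sum_iK_h(X_i-x)q_i(\chi_i+\varepsilon_i).$$

The function $\chi_i$ is $O(|X_i-x|^2)$ and differs from its quadratic Taylor term by $O(|X_i-x|^3)$. Both bounds hold for all $X_i$, since $F_T$ is bounded. By symmetry of $k$,
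$$E\{K_h(X_i-x)q_i\chi_i\}=f_X(x)\,e_1\sum_{j=1}^dh_j^2B_j+O(\bar h^3).$$
Applying (12) to $\chi_i$ and to $\varepsilon_i$ gives, in $L^2(I^+)$,
$$F_h^G-F=\sum_{j=1}^dh_j^2B_j+\nu_hZ_n(s)+O_p(n^{-c})(\bar h^2+\nu_h),$$
where
$$Z_n(s)=\{nf_X(x)\nu_h\}^{-1}\sum_iK_h(X_i-x)\varepsilon_i .$$

With $G$ in place of $\hat G$, the estimator (1) equals $w_b*F_h^G$ on $I$. Now $w_b*F=F+b^2B_0+O(b^3)$ and $w_b*B_j=B_j+O(b)$. By (11) and (12), $\|w_b*Z_n-Z_n\|=O_p(n^{-c})$.

Finally, $\sup|\hat G-G|=O_p(n^{-1/2})$ up to the right end of $I^+$ (Breslow and Crowley 1974). The Cauchy–Schwarz inequality gives
$$\Big(\sum_i|\omega_i|\Big)^2\le(e_1^\top\mathbf S_he_1)(e_1^\top\mathbf S_h^{-1}e_1)=O_p(1).$$
Estimating $G$ therefore contributes $O_p(n^{-1/2})=O_p(n^{-\beta/2})\nu_h$. Altogether, in $L^2(I)$,
$$\hat F_{h,b}-F=a_n^2m(s,v)+\nu_hZ_n(s)+O_p(n^{-c})(\bar h^2+b^2+\nu_h). \tag{13}$$

*Step 4: coupling.* Given $X_i=z$, the covariance of $\varepsilon_i$ is the kernel $\Gamma$ formed from $F_T(\cdot|z)$. It is bounded. It is also Lipschitz in $z$ near $x$, by A3 and an integration by parts in the definition of $P$. Moreover,
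$$\int K_hK_{h'}=R(k)^d(|H||H'|)^{-1/2}r(s-s'),$$
and Cauchy–Schwarz gives $\int|z|K_h(z)K_{h'}(z)\,dz\le C\bar h(|H||H'|)^{-1/2}$. Hence the covariance of $Z_n$ is $r(s-s')\Gamma(y,y')+O(n^{-\beta})$, uniformly in its arguments.

For a small $\gamma>0$, collect the first $\lceil n^\gamma\rceil$ cosine coefficients of $Z_n$ at the points of an $n^{-\gamma}$-net of $\mathcal S_n$. For large $n$ this gives a vector $V=\sum_iV_i$ of dimension $N\le n^{(d+2)\gamma}$. For each coordinate, the third absolute moments of the summands add up to at most $C(n|H|)^{-1/2}$. Thus
$$\sum_iE|V_i|^3\le CN^{3/2}n^{-\beta/2}.$$
If $\gamma$ is small, Yurinskii's coupling with $t=n^{-\gamma}$ gives a Gaussian vector within $O_p(n^{-\gamma})$ of $V$.

Define $Z$ on $I^+$ by the same covariance formula. The covariance matrix $\Sigma_1$ of $V$ differs from the matrix $\Sigma_2$ of the corresponding coordinates of $Z$ by $O(Nn^{-\beta})$ in operator norm. Since $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_{\rm op}\le\|\Sigma_1-\Sigma_2\|_{\rm op}^{1/2}$, the two Gaussian vectors can be coupled with mean squared distance $O(N^2n^{-\beta})$. Extend the second vector to a copy of $Z$ by its conditional law.

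By (12), $Z_n$ and its gradient are uniformly $O_p(\log^{d/2}n)$ in the norm $\|\cdot\|_*$. The same holds for $Z$ by the same argument, because its derivatives have bounded second moments in that norm. Discretization and truncation therefore cost $O_p(n^{-\gamma/4}\log^{d/2}n)$. So $\sup_{\mathcal S_n}\|Z_n-Z\|=O_p(n^{-c})$, and (13) completes the proof. ∎

### 6.3 Proof of Theorem 1.

Take $\mathcal K$ to be the convex hull of $B_0,dB_1,\dots,dB_d$. It lies in $\mathbb H$ by A3 and excludes zero by A4. For fixed $d$, the right side of (10) tends to zero as $u\to0$. Hence $\xi_d>0$ almost surely.

Cover $\mathcal S_n$ by $O(\log^dn)$ balls of radius $\rho$ and apply Lemma 3 with $\tau=1/\log n$. With probability tending to one, $\|\mathcal E\|>M/\log n$ throughout $\mathcal H_n$. Lemma 5 then gives
$$\sup_{\mathcal H_n}\Big|\frac{\operatorname{ISE}(h,b)}{a_n^4L(s,v)}-1\Big|\to0\quad\text{in probability}. \tag{14}$$
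Since $\beta<1/(d+4)$, the range of $(s,v)$ eventually contains any given compact subset of $\mathbb R^d\times[0,\infty)$. The infimum of $L$ over this range therefore converges in distribution to $\xi_d$. Together with (14) and Fatou's lemma, this proves (a).

The joint convergence in (b) follows from (14) and the continuity of $L$. For the strict inequality, note that $\nabla r(0)=0$. Thus $\partial Z/\partial s_1$ at $s^\circ$ is independent of $Z(s^\circ)$, and it has covariance $\sigma_k^2\Gamma$. Given $Z(s^\circ)$, the derivative $\partial L/\partial s_1$ at $(s^\circ,v^\circ)$ is normal with variance
$$4\sigma_k^2e^{-\theta(s^\circ)}\big\langle\mathcal E(s^\circ,v^\circ),\Gamma\mathcal E(s^\circ,v^\circ)\big\rangle>0 .$$
This derivative is almost surely nonzero, so $(s^\circ,v^\circ)$ almost surely does not minimize $L$. ∎

### 6.4 Proof of Theorem 2.

For large $n$, both $(g,0)$ and $(2g,0)$ lie in $\mathcal H_n$. Their leading biases in (13) cancel in $\tilde F$. Their noise terms are $O_p(a_n^2\log^{-d/2}n)$, and their remainders are $O_p(n^{-c}a_n^2\log^2n)$. Hence $\|\tilde F-F\|=o_p(a_n^2)$. By the triangle inequality,
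$$\|\hat F_{\tilde h,\tilde b}-F\|\le\inf_{\mathcal H_n}\|\hat F_{h,b}-F\|+2\|\tilde F-F\|+n^{-1}.$$
All assertions now follow from Theorem 1, because $0<\xi_d<L(s^\circ,v^\circ)$ almost surely. ∎

### 6.5 Proof of Theorem 3.

*Normalization.* Suppose that $B_j$ is replaced by $c_jB_j$, with $c_j>0$ for $j=1,\dots,d$. Substitute
$$s_j=s_j'-\tfrac12\log c_j+t,\qquad v=e^{2t}v',\qquad e^{2(d+4)t}=\prod_jc_j .$$
By stationarity of $Z$, both $A_d$ and, in law, $\xi_d$ are multiplied by $e^{4t}$. Both $D_d$ and $D_d^\Gamma$ are multiplied by $(\prod_jc_j)^{2/d}$. The assertion is unchanged, so by A5 we may assume that $dB_j\in\mathcal K$ for $j\ge1$.

Both norms are bounded above and away from zero on $\mathcal K$. Also $d^{-1}\sum_je^{2s_j}\ge1$ when $\theta(s)=0$, with equality at $s=0$. It follows that the minima $D_d$ and $D_d^\Gamma$ are attained and are bounded away from zero and infinity, and so is $C_d$.

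Minimizing (3) first over $\theta(s)=dt$ gives
$$A_d=\min_t\{D_de^{4t}+e^{-dt}\operatorname{tr}\Gamma\}=\Big(1+\frac4d\Big)D_d\Big(\frac{d\operatorname{tr}\Gamma}{4D_d}\Big)^{4/(d+4)}\sim D_d .$$
With $\ell=d\log d$, it remains to prove that
$$\frac{\ell^2\xi_d}{\kappa^2D_d^\Gamma}\to1\quad\text{in }L^1. \tag{15}$$
Fix $0<\eta<1/2$.

*Lower bound.* In Lemma 4 take $u=(1-2\eta)\kappa M_*/\ell$. This is admissible for large $d$, because $\ell/d\to\infty$. Since $(1-\eta)/(1-2\eta)\ge1+\eta$, the $i$th exponent in (10) is at most
$$Cdi-\tfrac12\eta\ell\max(1,ce^i/M_*).$$
As $M_*$ is bounded, there is $c'>0$ such that this is at most $-c'\ell i$ for all $i\ge1$ and all large $d$. The sum in (10) therefore tends to zero. Since $M_*^2/D_d^\Gamma\to1$ and $\eta$ is arbitrary,
$$\Pr\Big\{\frac{\ell^2\xi_d}{\kappa^2D_d^\Gamma}<1-\epsilon\Big\}\to0\quad\text{for every }\epsilon>0. \tag{16}$$

*Candidates for the upper bound.* Consider the polytope
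$$\mathcal P=\{\sigma\in\mathbb R^d:\ \theta(\sigma)=0,\ \max_j|\sigma_j|\le2/\log d\}.$$
It contains the orthogonal projection of the cube $[-1/\log d,1/\log d]^d$ on the hyperplane $\theta=0$. That cube has diameter $2\sqrt d/\log d$, so $\mathcal P$ has $(d-1)$-dimensional volume at least $(2/\log d)^{d-1}/\sqrt d$.

A ball of radius $\log d$ in the hyperplane has volume at most $(C\log d/\sqrt d)^{d-1}$. A maximal $(\log d)$-separated set $\mathcal N\subset\mathcal P$ therefore satisfies
$$\log|\mathcal N|\ge\tfrac12\ell-O(d\log\log d). \tag{17}$$
By (6), for large $d$, distinct points of $\mathcal N$ satisfy
$$0\le r(\sigma-\sigma')\le r_d:=\exp(-\sigma_k^2\log^2d/4).$$

Let $(s^*,v^*)$ attain $D_d^\Gamma$ and put $m_\sigma=m(s^*+\sigma,v^*)$. The quantity $d^{-1}\sum_je^{2s_j^*}$ is at most $C(D_d^\Gamma)^{1/2}$ and hence bounded. So $\|m_\sigma\|_\Gamma^2=D_d^\Gamma\{1+o(1)\}$ uniformly in $\sigma\in\mathcal N$. Choose $\mu,\varrho>0$ and $t$ by
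$$\mu^2=\frac{(1-\eta)\ell}{2D_d^\Gamma},\qquad \varrho^2=\frac{\kappa^2}{2(1-\eta)\ell},\qquad e^{(d+4)t}=\mu^2 ,$$
and note that $t\to0$. Define the events
$$\Omega_\sigma=\{\|\mu m_\sigma+Z(s^*+\sigma+t\mathbf 1)\|\le\varrho\},\qquad\sigma\in\mathcal N .$$
On $\Omega_\sigma$,
$$\xi_d\le L(s^*+\sigma+t\mathbf 1,\,e^{2t}v^*)\le\frac{e^{4t}\varrho^2}{\mu^2}=\frac{e^{4t}\kappa^2D_d^\Gamma}{(1-\eta)^2\ell^2}. \tag{18}$$

*One of the events occurs.* The Cameron–Martin shift inequality (see Li and Shao 2001) states that, for $u\in\mathbb H$,
$$\Pr(\|u+Z(0)\|\le\varrho)\ge e^{-\|u\|_\Gamma^2/2}\Pr(\|Z(0)\|\le\varrho).$$
Together with (7), it gives, uniformly in $\sigma$,
$$\Pr(\Omega_\sigma)\ge\exp[-\{1-\eta+o(1)\}\ell/2]. \tag{19}$$
Let $N$ be the number of events $\Omega_\sigma$ that occur. By (17) and (19), $EN\ge e^{\eta\ell/4}$ for large $d$.

Gaussian hypercontractivity (Nelson 1973) gives the following inequality. If $Z_1,Z_2$ are jointly Gaussian and centered, each with covariance $\Gamma$ and with cross-covariance $r\Gamma$, $0\le r\le1$, then for all Borel sets $S_1,S_2$,
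$$\Pr(Z_1\in S_1,Z_2\in S_2)\le\{\Pr(Z_1\in S_1)\Pr(Z_2\in S_2)\}^{1/(1+r)} .$$
By (19), $\Pr(\Omega_\sigma)\ge e^{-\ell/2}$ for large $d$. Hence, for $\sigma\ne\sigma'$,
$$\Pr(\Omega_\sigma\cap\Omega_{\sigma'})\le e^{r_d\ell}\Pr(\Omega_\sigma)\Pr(\Omega_{\sigma'}).$$
Chebyshev's inequality now yields
$$\Pr(N=0)\le\frac{\operatorname{Var}N}{(EN)^2}\le e^{-\eta\ell/4}+e^{r_d\ell}-1,$$
which tends to zero faster than any power of $d$.

*Conclusion.* On $\{N=0\}$ use $\xi_d\le L(0,0)$, whose second moment is bounded in $d$. By Cauchy–Schwarz, this event contributes $o(\ell^{-2})$ to $E\xi_d$. On its complement (18) applies. Letting $\eta\to0$ gives
$$\limsup_{d\to\infty}E\,\frac{\ell^2\xi_d}{\kappa^2D_d^\Gamma}\le1 .$$
Nonnegative variables that satisfy this bound and (16) converge to one in $L^1$. This proves (15) and the theorem. ∎

## References

Armstrong TB, Kolesár M (2018) A simple adjustment for bandwidth snooping. *Rev Econ Stud* 85:732–765.

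Bagkavos D, Guillen M, Nielsen JP (2024) Nonparametric conditional survival function estimation and plug-in bandwidth selection with multiple covariates. *TEST* 33:1225–1257.

Breslow N, Crowley J (1974) A large sample study of the life table and product limit estimates under random censorship. *Ann Statist* 2:437–453.

Derrida B (1981) Random-energy model: an exactly solvable model of disordered systems. *Phys Rev B* 24:2613–2626.

Devroye L (1989) The double kernel method in density estimation. *Ann Inst H Poincaré Probab Statist* 25:533–580.

Hall P (1993) On plug-in rules for local smoothing of density estimators. *Ann Statist* 21:694–710.

Hall P, Marron JS (1987) On the amount of noise inherent in bandwidth selection for a kernel density estimator. *Ann Statist* 15:163–181.

Krieger AM, Pickands J (1981) Weak convergence and efficient density estimation at a point. *Ann Statist* 9:1066–1078.

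Ledoux M, Talagrand M (1991) *Probability in Banach Spaces*. Springer, Berlin.

Li WV, Shao Q-M (2001) Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics* 19:533–597.

Marron JS, Härdle W (1986) Random approximations to some measures of accuracy in nonparametric curve estimation. *J Multivar Anal* 20:91–113.

Müller H-G, Wang J-L (1990) Locally adaptive hazard smoothing. *Probab Theory Relat Fields* 85:523–538.

Nelson E (1973) The free Markoff field. *J Funct Anal* 12:211–227.

Pollard D (2002) *A User's Guide to Measure Theoretic Probability*. Cambridge University Press, Cambridge.

Ruppert D, Wand MP (1994) Multivariate locally weighted least squares regression. *Ann Statist* 22:1346–1370.

Schucany WR, Sommers JP (1977) Improvement of kernel type density estimators. *J Amer Statist Assoc* 72:420–423.
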